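# Polynomial inference from two-sided factor covers: PAC learning of tree languages with membership queries, and cryptographic limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that PAC learns regular languages of trees of rank at most two with membership queries, under every distribution. Its running time is polynomial in the size of the examples and in the numbers of states of nondeterministic tree automata for the language and for its complement. Its hypotheses are programs of polynomial size. The main tool reconstructs an observation table from a few rows and columns whenever both its ones and its zeros are covered by few factors. It does not need to find these factors.

Assuming pseudorandom functions in NC¹, we show that the corresponding statement is false for two-tape automata and for linear grammars. Under the same assumption, it is false for strings if the small automaton for the complement is replaced by one for a subset of the complement that contains all negative examples. This holds even when the target has a small canonical residual automaton.

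## 1. Introduction

### Grammatical Inference

Most query learners for regular languages read the states of their hypothesis off the rows of an observation table. This ties their cost to the size of a deterministic automaton. Björklund, Fernau and Kasprzik (henceforth BFK) proposed using the *factors* of the table, that is, its maximal rectangles of ones. Their aim was a learner whose cost is polynomial in a succinct nondeterministic description. They also asked whether inference from factors extends to trees, to tuples of strings, and to the context-free setting of Clark (2010). We study these three questions.

### Learning Models

We use the PAC model (Valiant, 1984) with membership queries. The learner receives bounds on the sizes of the target and the examples, and parameters $\epsilon,\delta>0$. It draws labelled examples from an unknown distribution $D$ and may ask for the label of any object. With probability at least $1-\delta$, it must return a polynomial-time program whose error under $D$ is at most $\epsilon$.

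Equivalence queries can be simulated by sampling (Angluin, 1987). Our negative results therefore also apply to the minimally adequate teacher (MAT) used by BFK. Our positive result is weaker than MAT learning in two respects: identification is approximate, and the hypothesis is not a small automaton.

### Learning Objects

Under cryptographic assumptions, no learner is polynomial in the size of a nondeterministic automaton for the target alone (Angluin and Kharitonov, 1995). We therefore say that a language has *two-sided size at most $n$* if it and its complement are each recognized by a nondeterministic automaton with at most $n$ states. For strings, this is essentially the size of a self-verifying automaton (Ďuriš et al., 1997). We use the same term for tree automata and two-tape automata.

### Motivation and Results

Two-sided size can be exponentially smaller than the size of the deterministic or the universal automaton. It can also be superpolynomially smaller than the size of every multiplicity automaton (Section 2.2). Learners for these models thus give no polynomial bound in it. We prove the following.

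- Languages of trees of rank at most two are PAC learnable with membership queries in time polynomial in their two-sided size and the size of the examples (Theorem 11).
- If pseudorandom functions exist in NC¹, this fails for relations of small two-sided size. It also fails for languages that have small linear grammars on both sides (Theorem 14).
- Under the same assumption, it fails for a string language $L$ with a small canonical residual automaton, even if all examples lie in $P\cup N$ for languages $P\subseteq L$ and $N\subseteq\overline L$ with small deterministic automata (Theorem 15).

In the last case a small deterministic automaton classifies all examples correctly, and the teacher agrees with it on a regular domain. Hence, under the assumption, deterministic automata cannot be learned from a teacher whose answers outside such a domain are arbitrary.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$ and identify a language with its characteristic function.

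### 2.1. Finite-State Automata

For string automata, DFA and NFA have their usual meanings. An NFA is *residual* if the language accepted from each state is a residual $u^{-1}L$ of the language $L$ that it recognizes. The canonical residual automaton has the least number of states among the residual automata for $L$ (Denis et al., 2002).

Trees are built over an alphabet $\Sigma$ of symbols of rank 0, 1 or 2. A leaf has height 0. A *context* $c$ is a tree in which exactly one leaf is a hole $\square$, and $c[t]$ results from filling the hole with $t$.

A *nondeterministic tree automaton* has a finite state set, a set of accepting states, and rules $f(q_1,\dots,q_k)\to q$ for symbols $f$ of rank $k$. It accepts a tree if the nodes can be labelled with states in accordance with the rules so that the root receives an accepting state.

### 2.2. Factors of a Language and Succinctness

A *factor* of a string language $L$ is a pair $\langle X,Y\rangle$ that is maximal subject to $XY\subseteq L$. The factors are the states of the universal automaton. Theorem 1 of BFK asserts that this automaton can be exponentially smaller than the minimal DFA. The next observation shows that the assertion is incorrect, so a different size measure is needed.

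**Proposition 1** *A language has at least as many factors as nonempty residuals.*

**Proof** Let $Y=u^{-1}L$ and $X=\{x\mid xY\subseteq L\}$. The set $X$ cannot be enlarged, by its definition. The set $Y$ cannot be enlarged because $u\in X$. ■

For example, $\{a,b\}^*a\{a,b\}^k$ has $2^{k+1}$ nonempty residuals and hence at least as many factors. Its two-sided size is $O(k)$.

The size of a multiplicity automaton for $L$ is at least the rank of the matrix $(L(uv))_{u,v}$. This rank can also be much larger than the two-sided size.

**Proposition 2** *There are languages over $r$ letters with two-sided size $O(r\log^2r)$ for which this rank is $r^{\Omega(\log r/\log\log r)}$ over every field.*

**Proof** Let $\beta=\lceil\log_2r\rceil$ and $k=\lfloor\log r/\log(2\beta)\rfloor$. Take the words $uv$ with $u,v\in[r]^k$ and $u_i\ne v_i$ for all $i$.

An NFA guesses and stores one bit of each $u_i$, together with its position in the binary encoding, and checks that $v_i$ differs there. This takes $O(k(2\beta)^k)=O(kr)$ states. An NFA for the complement detects a wrong length or guesses an $i$ with $u_i=v_i$. This takes $O(k^2r)$ states.

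The matrix contains the $k$-th Kronecker power of the $r\times r$ matrix $J-I$, where $J$ is the all-ones matrix. Its rank is therefore at least $(r-1)^k$. ■

### 2.3. Observation tables

A *table* is a function $T:U\times V\to\{0,1\}$, where $U$ and $V$ are finite and nonempty. It is *$n$-covered* if each of $T^{-1}(1)$ and $T^{-1}(0)$ is a union of at most $n$ rectangles $X\times Y$. In the terminology of BFK, both sets have factor covers of size at most $n$.

**Lemma 3** *Let the tree language $L$ have two-sided size at most $n$. Every table $T(t,c)=L(c[t])$, with trees as rows and contexts as columns, is $n$-covered.*

**Proof** Take a state $q$ of the automaton for $L$. Let $X_q$ consist of the rows that have a run with $q$ at the root. Let $Y_q$ consist of the columns that have an accepting run with $q$ at the hole. Then $T^{-1}(1)=\bigcup_qX_q\times Y_q$. The automaton for the complement covers the zeros in the same way. ■

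## 3. Tables of subsets

In this section we reconstruct an $n$-covered table from $O(n^3)$ of its rows and columns. We begin with a problem on graphs.

Call $y\in\{0,1\}^K$ an *$n$-splitting* of a graph on $[K]$ if $y^{-1}(1)$ can be partitioned into at most $n$ cliques and $y^{-1}(0)$ into at most $n$ independent sets. The following lemma uses a variant of the semidefinite relaxation of Lovász (1979).

**Lemma 4** *There is a deterministic algorithm $\mathrm{Label}_n$, running in time polynomial in $n$ and $K$, that maps each graph $G$ on $[K]$ to a vector in $\{0,1\}^K$. This vector differs from every $n$-splitting of $G$ in at most $16n(n+1)$ positions.*

**Proof** Introduce real unknowns $x_s$ for $s\in[K]$ and $z_{st}=z_{ts}$ for $s\ne t$. Let the matrix $Z^1$ have entry $z_{st}$ at the edges of $G$ and zero elsewhere. Let $Z^0$ have entry $z_{st}$ at the non-edges and zero elsewhere. Both have zero diagonal. We require that

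$$M^1=\begin{pmatrix}n+1&x^{\mathsf T}\\x&2I+Z^1\end{pmatrix}
\quad\text{and}\quad
M^0=\begin{pmatrix}n+1&(\mathbf 1-x)^{\mathsf T}\\\mathbf 1-x&2I+Z^0\end{pmatrix}$$

be positive semidefinite.

Suppose that $y$ is an $n$-splitting, and fix the two partitions. Put $x=y$. Let $z_{st}=1$ if $s$ and $t$ lie in the same part, and $z_{st}=0$ otherwise. For a part $C$, let $a_C$ be the vector consisting of a one followed by the characteristic vector of $C$.

Then $M^1$ is the sum of the matrices $a_Ca_C^{\mathsf T}$ over the parts of $y^{-1}(1)$, plus a diagonal matrix whose diagonal entries are at least one. So all its eigenvalues are at least one. The same holds for $M^0$. Both matrices remain positive semidefinite if each unknown changes by at most $1/(K+1)$.

The solution set thus contains a ball of radius $1/(K+1)$. It is convex, and the $2\times2$ principal minors bound all its coordinates by $n+2$ in absolute value. Gaussian elimination decides whether a rational symmetric matrix $M$ is positive semidefinite. If it is not, elimination yields a vector $w$ with $w^{\mathsf T}Mw<0$, and hence a separating hyperplane. The ellipsoid method therefore finds an exact rational solution in polynomial time (Grötschel et al., 1988, Ch. 3).

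The algorithm computes such a solution and outputs one at position $s$ if and only if $x_s\ge1/2$. If it finds no solution within the time bound, then $G$ has no $n$-splitting, and it outputs zeros.

Now let $C$ be one of the independent sets of any $n$-splitting. The matrix $M^1$ has the principal submatrix

$$\begin{pmatrix}n+1&x_C^{\mathsf T}\\x_C&2I\end{pmatrix}.$$

Taking the Schur complement gives $\sum_{s\in C}x_s^2\le2(n+1)$. Hence at most $8(n+1)$ members of $C$ are labelled one. The same argument for $M^0$ shows that at most $8(n+1)$ members of each clique are labelled zero. There are at most $2n$ parts. ■

From now on, put

$$K=128n(n+1),\qquad \rho=10n+1,\qquad d=\rho(K-1).$$

A sequence of cells $(u_1,v_1),\dots,(u_K,v_K)$ of a table $T$ defines a graph on $[K]$: vertices $s<t$ are adjacent if and only if $T(u_s,v_t)=1$.

A *probe* consists of a position $i\in[K]$ and cells $(u_s,v_s)$ for all $s\ne i$. To obtain its *guess* for a cell $(u,v)$, insert that cell at position $i$, apply $\mathrm{Label}_n$ to the resulting graph, and read bit $i$.

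**Lemma 5** *Let $T$ be $n$-covered and let $\mu$ be any distribution on its cells. Choose a probe by drawing $i$ uniformly and its cells independently from $\mu$. With probability at least $1/2$, its guesses have error at most $1/4$ under $\mu$.*

**Proof** Consider any sequence of $K$ cells, and assign each cell to a covering rectangle that contains it. If cells $s<t$ are assigned to the same rectangle, then this rectangle also contains $(u_s,v_t)$. Rectangles of ones thus give cliques, and rectangles of zeros give independent sets. So $(T(u_s,v_s))_s$ is an $n$-splitting. By Lemma 4, $\mathrm{Label}_n$ errs in at most $K/8$ positions.

A random probe and an independent test cell from $\mu$ together form $K$ independent cells. The position $i$ is uniform and independent of this sequence. The expected error of the probe is therefore at most $1/8$. Markov's inequality completes the proof. ■

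We next record the information needed to evaluate a majority of probes.

**Definition 6 (Decoder)** A *decoder* $\Delta$ consists of pairs $(i_r,G_r)$ for $r\in[\rho]$, where $i_r\in[K]$ and $G_r$ is a graph on $[K]\setminus\{i_r\}$. It takes two vectors $p,q\in\{0,1\}^d$, indexed in lexicographic order by the pairs $(r,s)$ with $s\ne i_r$.

For each $r$, add the vertex $i_r$ to $G_r$. Join it to $s>i_r$ if $p_{r,s}=1$, and to $s<i_r$ if $q_{r,s}=1$. Apply $\mathrm{Label}_n$ and read bit $i_r$. The value $\Delta(p,q)$ is the majority of these $\rho$ bits.

A decoder is described by at most $\rho K^2\le d^2$ bits. It can be evaluated in time polynomial in $n$.

**Theorem 7** *Given $n$ and an $n$-covered table $T$, one can find, in expected polynomial time, rows $u_1,\dots,u_d$, columns $v_1,\dots,v_d$ and a decoder $\Delta$ such that every cell satisfies*

$$T(u,v)=\Delta\Big(\big(T(u,v_i)\big)_{i\in[d]},\ \big(T(u_i,v)\big)_{i\in[d]}\Big).$$

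**Proof** Both sides depend only on the contents of row $u$ and column $v$, so we may delete duplicate rows and columns. A row is determined by the rectangles of ones that meet it, and so is a column. At most $4^n$ cells remain.

We use boosting (Freund and Schapire, 1997). Give every cell weight one, and repeat the following $\rho$ times. Let $\mu$ be proportional to the weights. Draw probes until one has error at most $1/4$ under $\mu$; the error can be computed from the table. Then triple the weights of the cells on which this probe errs. By Lemma 5, each round takes at most two trials in expectation.

The final total weight is at most $4^n(3/2)^\rho$. A cell on which the majority errs would have weight at least $3^{\rho/2}$. This would give $(4/3)^{\rho/2}\le4^n$, which is false because $(4/3)^5>4$. Hence the majority is correct everywhere.

Let $G_r$ be the graph on the cells of the $r$-th probe and $i_r$ its position. List the rows and the columns of the cells of all probes, with repetitions. The resulting decoder computes the majority of the guesses. ■

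We call this procedure *compressing* $T$.

## 4. Properties of hypotheses

A hypothesis processes a tree bottom-up and keeps $d$ bits at each node. These bits are meant to be the labels of the subtree in $d$ selected contexts. The nodes above it will need its labels in other contexts, which we address through *slots*.

Fix a height $g$. There are three kinds of slots:

- the *root slot*;
- a slot $(h,j,f)$ for all $h\in[g]$, $j\in[d]$ and unary symbols $f$;
- a slot $(h,j,f,s,i)$ for all $h\in[g]$, $j,i\in[d]$, binary symbols $f$ and $s\in\{1,2\}$.

A slot is *open at height $h$* if it is the root slot or its first component exceeds $h$.

**Definition 8 (Scheme)** A *scheme of height $g$* consists of

- a decoder $\Delta_h$ for each $0\le h\le g$;
- a vector $b_{h,\alpha}\in\{0,1\}^d$ for each $0\le h\le g$ and each slot $\alpha$ open at $h$;
- a vector $x_a\in\{0,1\}^d$ for each symbol $a$ of rank 0;
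- a decoder $\Delta_{h,j,f}$ for each $h\in[g]$, $j\in[d]$ and binary symbol $f$.

It assigns to a tree $t$ of height $h\le g$ a *state* $x(t)\in\{0,1\}^d$. For each slot $\alpha$ open at $h$, it also assigns the value

$$\mathrm{val}(t,\alpha)=\Delta_h\big(x(t),b_{h,\alpha}\big).$$

States are defined by $x(a)=x_a$ and, for trees of height $h\ge1$, by

$$x(f(t_1))_j=\mathrm{val}\big(t_1,(h,j,f)\big),$$

$$x(f(t_1,t_2))_j=\Delta_{h,j,f}\Big(\big(\mathrm{val}(t_1,(h,j,f,1,i))\big)_i,\ \big(\mathrm{val}(t_2,(h,j,f,2,i))\big)_i\Big).$$

The scheme accepts $t$ if its height is at most $g$ and its value at the root slot is one.

The children have height less than $h$, so all slots used in these formulas are open for them. A scheme contains no trees or contexts, and it is evaluated without queries.

**Lemma 9** *There are at most $2^B$ schemes of height at most $H$, where $B=O(|\Sigma|(H+1)^2n^9)$. A scheme can be evaluated on a tree $t$ in time polynomial in $|\Sigma|$, $H$, $n$ and the size of $t$.*

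**Proof** There are at most $1+2H|\Sigma|d^2$ slots. For each height, a scheme stores $d$ bits per open slot and at most $1+|\Sigma|d$ decoders of at most $d^2$ bits each. The leaves take at most $|\Sigma|d$ further bits. Since $d=O(n^3)$, the bound follows. Evaluation applies $O(d^2)$ decoders per node. ■

## 5. Inference algorithm

Let $L$ have two-sided size at most $n$, and let the examples have at most $m$ nodes and height at most $H\le m$. The learner builds a scheme from the greatest height downwards. As it proceeds, it associates a context $c(\alpha)$ with every slot $\alpha$. All tables are filled by membership queries.

**Initialization** Draw $\lceil(B+\ln(2/\delta))/\epsilon\rceil$ examples, with $B$ as in Lemma 9. Let $g$ be their greatest height. Let $S_h$ be the set of their subtrees of height $h$, and put $S_{<h}=\bigcup_{k<h}S_k$. Each of $S_0,\dots,S_g$ is nonempty. Associate $\square$ with the root slot.

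**Loop** For $h=g,g-1,\dots,0$, do the following.

1. Compress the table $(t,\alpha)\mapsto L(c(\alpha)[t])$, where $t\in S_h$ and $\alpha$ is open at $h$. This gives rows $t_1,\dots,t_d$, columns $\alpha_1,\dots,\alpha_d$ and the decoder $\Delta_h$. Put
$$e_{h,j}=c(\alpha_j),\qquad b_{h,\alpha}=\big(L(c(\alpha)[t_i])\big)_{i\in[d]}.$$

2. If $h=0$, put $x_a=(L(e_{0,j}[a]))_{j\in[d]}$ for each symbol $a$ of rank 0, and return the scheme.

3. For each $j\in[d]$ and each unary $f$, put $c(h,j,f)=e_{h,j}[f(\square)]$.

4. For each $j\in[d]$ and each binary $f$, compress the table
$$(u,v)\mapsto L(e_{h,j}[f(u,v)]),\qquad u,v\in S_{<h}.$$
This gives rows $u_1,\dots,u_d$, columns $v_1,\dots,v_d$ and the decoder $\Delta_{h,j,f}$. Put
$$c(h,j,f,1,i)=e_{h,j}[f(\square,v_i)],\qquad c(h,j,f,2,i)=e_{h,j}[f(u_i,\square)].$$

Every slot open at $h$ has received its context before round $h$ begins. The tables in Step 1 are $n$-covered by Lemma 3. So are those in Step 4, since column $v$ corresponds to the context $e_{h,j}[f(\square,v)]$.

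Compression serves two purposes here. Step 4 reduces a question about two new subtrees to questions about one of them at a time, at the price of many new contexts. Step 1 reduces the number of contexts to $d$ again, so that it does not grow exponentially with the height.

**Lemma 10** *For all $t\in S_h$, all $j\in[d]$ and all slots $\alpha$ open at $h$,*

$$x(t)_j=L(e_{h,j}[t])\qquad\text{and}\qquad\mathrm{val}(t,\alpha)=L(c(\alpha)[t]).$$

*In particular, the scheme classifies every example drawn correctly.*

**Proof** For a given $t$, the first equation for all $j$ implies the second, by Theorem 7 applied in Step 1. We prove the first by induction on $h$. For $h=0$ it holds by Step 2.

If $t=f(t_1)$, the induction hypothesis and Step 3 give

$$x(t)_j=\mathrm{val}(t_1,(h,j,f))=L(e_{h,j}[f(t_1)]).$$

If $t=f(t_1,t_2)$, then $t_1,t_2\in S_{<h}$. By the induction hypothesis, the two arguments of $\Delta_{h,j,f}$ are

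$$\big(L(e_{h,j}[f(t_1,v_i)])\big)_i\qquad\text{and}\qquad\big(L(e_{h,j}[f(u_i,t_2)])\big)_i.$$

By Theorem 7 applied in Step 4, the decoder returns $L(e_{h,j}[f(t_1,t_2)])$.

The last assertion is the second equation at the root slot. ■

We can now state our main result.

**Theorem 11** *Let $\Sigma$ have ranks at most two. Suppose that a tree language $L$ and its complement are each recognized by a nondeterministic tree automaton with at most $n$ states. Let $D$ be any distribution on trees with at most $m$ nodes and height at most $H\le m$.*

*Given $\Sigma,n,m,H,\epsilon,\delta$, random examples and membership queries, the learner returns, with probability at least $1-\delta$, a scheme of error at most $\epsilon$ under $D$. It runs in time polynomial in $|\Sigma|$, $n$, $m$, $1/\epsilon$ and $\log(1/\delta)$. The number of examples is*

$$O\!\left(\frac{|\Sigma|(H+1)^2n^9+\log(1/\delta)}{\epsilon}\right).$$

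**Proof** Each round enlarges a context by at most one symbol and one subtree of an example. All queried trees thus have $O((H+1)m)$ nodes. The number of tables and their dimensions are polynomial. By Theorem 7, the loop takes expected polynomial time for every sample.

Abort the loop after twice this time bound, and make up to $\lceil\log_2(2/\delta)\rceil$ attempts. With probability at least $1-\delta/2$, one of them finishes.

The remaining argument is Occam's razor (Blumer et al., 1987). A fixed scheme with error greater than $\epsilon$ agrees with $s$ independent examples with probability at most $e^{-\epsilon s}$. By Lemma 9 and the choice of the sample size, the probability that any such scheme agrees with the sample is at most $\delta/2$. By Lemma 10, the scheme returned does agree with the sample. ■

**Remark 12** A nonempty string of length at most $m$ is the yield of a binary tree of height at most $\lceil\log_2m\rceil$. An NFA with $n$ states gives a tree automaton with $n^2$ states for the trees whose yield it accepts. Theorem 11 therefore applies to string languages of two-sided size $n$, with a number of examples that is only polylogarithmic in $m$.

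## 6. Limits of inference from factor covers

The proof above uses two properties of trees and their automata. Both automata cut an object in the same places, and together they account for every entry of every table. We now show that neither property can simply be dropped.

Throughout this section we assume that there is a pseudorandom family of functions $F_\kappa:\{0,1\}^r\to\{0,1\}$ in NC¹. This means that each $F_\kappa$ has a circuit of fan-in two and depth $O(\log r)$, and that no polynomial-time oracle algorithm distinguishes a random $F_\kappa$ from a random function with non-negligible advantage. Such families exist, for example, under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

By Barrington (1989), each $F_\kappa$ has a branching program of width five and length $\ell$, where $\ell\ge2$ is polynomial in $r$ and independent of $\kappa$. Following Pitt and Warmuth (1990), we execute its $j$-th instruction on the $j$-th copy of the input. This gives a DFA $G_\kappa$ with $O(r\ell)$ states such that

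$$G_\kappa(x^\ell)=F_\kappa(x)\qquad\text{for all }x\in\{0,1\}^r.$$

**Lemma 13** *Let $L_{\kappa,\theta}$ be targets of size polynomial in $r$, where $\theta$ is a random parameter independent of $\kappa$. Suppose that there are a polynomial-time map $\mathrm{enc}$ and a deterministic polynomial-time oracle algorithm $\mathrm{Sim}$, both independent of $\kappa$ and $\theta$, such that*

1. *$L_{\kappa,\theta}(\mathrm{enc}(x))=F_\kappa(x)$ for all $\kappa,\theta,x$, and*
2. *$\Pr_\theta[\mathrm{Sim}^{F_\kappa}(w)\ne L_{\kappa,\theta}(w)]\le2^{-r}$ for all $\kappa,w$.*

*Then no polynomial-time algorithm PAC learns these targets with membership queries when the examples are $\mathrm{enc}(x)$ for uniform $x$.*

**Proof** Suppose that a learner exists. Given an oracle $F$, run it with $\epsilon=\delta=1/8$, enforcing the polynomial time bounds on it and on its hypothesis. Supply examples $(\mathrm{enc}(x),F(x))$, and answer queries by $\mathrm{Sim}^F$. Then draw a fresh $x$, and accept if the hypothesis gives $\mathrm{enc}(x)$ the label $F(x)$.

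Let $F=F_\kappa$. The simulated run is independent of $\theta$. By a union bound, all its answers agree with $L_{\kappa,\theta}$ except with negligible probability. So the test accepts with probability at least $3/4-o(1)$.

If $F$ is random, the fresh $x$ has been used before only with negligible probability. So the test accepts with probability at most $1/2+o(1)$. This contradicts pseudorandomness. ■

We first turn to pairs of strings and to grammars. Here the descriptions of a target and of its complement may align the parts of an object differently. We exploit this by dividing a chain of equalities between two devices, an idea familiar from Baker and Book (1974).

**Theorem 14** *Assume that pseudorandom functions exist in NC¹. Neither of the following is PAC learnable with membership queries in time polynomial in $n$ and the size of the examples:*

1. *relations $R\subseteq\{0,1\}^*\times\{0,1\}^*$ such that $R$ and its complement have nondeterministic one-way two-tape automata with at most $n$ states;*
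2. *languages over $\{0,1,\#\}$ such that the language and its complement have linear grammars of size at most $n$.*

**Proof** Consider pairs $u=x_1\cdots x_\ell$ and $v=y_1\cdots y_\ell$ with all $x_i,y_i\in\{0,1\}^r$. Let $E_1$ be the condition $u=v$. Let $E_2$ be the condition that $y_i=x_{i+1}$ for all $i<\ell$. Define $R_\kappa$ to consist of the pairs of these lengths that satisfy

$$\neg E_2\ \vee\ \big(E_1\wedge G_\kappa(u)\big).$$

Its complement consists of the pairs of other lengths and the pairs that satisfy

$$E_2\ \wedge\ \big(\neg E_1\vee\neg G_\kappa(u)\big).$$

With polynomially many states, an automaton can count the positions of both heads. It checks $E_1$ by advancing the heads alternately. It checks $E_2$ in the same way, keeping the first head $r$ symbols ahead.

Two further tasks can be performed under any schedule of head movements. One is to run $G_\kappa$ on the first tape. The other is to verify the failure of $E_1$ or of $E_2$, by guessing the two offending positions and remembering one bit.

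Every alternative in the two formulas requires at most one of $E_1$ and $E_2$ to hold. Both relations therefore have automata of polynomial size.

If $E_2$ fails, the pair is in $R_\kappa$. If $E_2$ holds and $E_1$ fails, it is not. If both hold, then $u=v=x^\ell$ for some $x$, and the label is $F_\kappa(x)$. So membership can be decided exactly with an oracle for $F_\kappa$. Lemma 13, with $\mathrm{enc}(x)=(x^\ell,x^\ell)$, proves the first claim.

For the second, take $\{u\#v^{\mathrm{rev}}\mid(u,v)\in R_\kappa\}$. A two-tape automaton becomes a linear grammar as follows. A transition from $p$ to $q$ that reads $a$ becomes the rule $p\to aq$ if it reads the first tape, and $p\to qa$ if it reads the second. An accepting state $p$ has the rule $p\to\#$, and the start symbol derives the initial states.

For the complement, apply this construction to the complement of $R_\kappa$, and add the regular set of words that do not contain exactly one $\#$. The simulation of queries carries over. ■

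We return to ordinary string automata. One might hope that only the part of the complement that carries the distribution needs a small automaton. The next theorem excludes this. Its random masks, which cancel on consistent repetitions of the input, are an additive form of the bundling used for branching programs by Garg et al. (2013).

**Theorem 15** *Assume that pseudorandom functions exist in NC¹. No algorithm PAC learns a string language $L$ with membership queries in time polynomial in $n$ and the length of the examples, even under both of the following promises:*

1. *the canonical residual automaton of $L$ has at most $n$ states;*
2. *the distribution is supported on $P\cup N$, where $P\subseteq L$ and $N\subseteq\overline L$ are unknown languages with DFA of at most $n$ states.*

**Proof** A *block* is a word in $\{0,1\}^{r\ell}$. It is *valid* if it has the form $x^\ell$. The valid blocks form a linear space $W$ over $\mathbb F_2$. Choose $\sigma_1,\dots,\sigma_r$ independently and uniformly from $W^\perp$, and put

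$$\lambda_i(z)=G_\kappa(z)\oplus\langle\sigma_i,z\rangle.$$

If $z=x^\ell$, then $\lambda_i(z)=F_\kappa(x)$. If $z$ is a fixed invalid block, then $\lambda_i(z)$ is a uniform bit, because $z\notin(W^\perp)^\perp$.

Among the words $z_1\cdots z_r$ made of $r$ blocks, define three languages:

- $P_0$ contains those with $\lambda_i(z_i)=1$ for all $i$;
- $N_0$ contains those with $\lambda_i(z_i)=0$ for all $i$;
- $L_0$ contains those outside $N_0$ in which every valid block is accepted by $G_\kappa$.

Then $P_0\subseteq L_0$ and $N_0\cap L_0=\emptyset$. The word $x^{\ell r}$ lies in $P_0$ if $F_\kappa(x)=1$, and in $N_0$ otherwise.

A DFA for $P_0$ or $N_0$ needs only the current position, the state of $G_\kappa$, one parity bit and a rejecting sink. An NFA for $L_0$ runs the complement of the DFA for $N_0$. In parallel, for each block, it either verifies that $G_\kappa$ accepts the block or guesses two positions that show it to be invalid. All three automata have polynomial size.

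The simulator rejects words of the wrong length. It accepts any other word if and only if $F_\kappa(x)=1$ for every valid block $x^\ell$ in it. Consider a fixed word $w$.

- If the simulator rejects $w$, then $w\notin L_0$.
- If it accepts and $w$ has a valid block, then that block keeps $w$ out of $N_0$. So $w\in L_0$.
- If it accepts and $w$ has no valid block, then the bits $\lambda_i(z_i)$ are independent and uniform. So $w\in L_0$ except with probability $2^{-r}$.

It remains to make the NFA residual. Give each of its states $q$ a distinct binary name $\nu_q$, all of the same length, and an independent uniform word $\pi_q\in\{0,1\}^r$. Add two letters $a$ and $b$, and a new state that is the only initial state. On $a$, this state leads to the old initial states. On $b$, it enters a deterministic prefix tree in which the word $\nu_q\pi_q$ leads to $q$. Let $L$ be the language of this automaton, and put $P=aP_0$ and $N=aN_0$.

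Every state is now the only state reached by some word. The language accepted from it is therefore a residual of $L$. Thus both promises hold for some $n$ polynomial in $r$, with $\mathrm{enc}(x)=ax^{\ell r}$.

On a word $aw$, use the simulator above, and reject all other words. A fixed word that starts with $b$ belongs to $L$ with probability at most $2^{-r}$, since it must continue with some $\nu_q$ followed by $\pi_q$. Lemma 13 now applies, with $\theta$ consisting of the $\sigma_i$ and the $\pi_q$. ■

**Remark 16** Suppose that the teacher answered "don't care" outside $P\cup N$. The learner would then have membership queries for $P$, and the algorithm of Angluin (1987) would learn $P$ in polynomial time. The hardness in Theorem 15 therefore comes from not being told which answers lie outside the domain.

## 7. Discussions, Conclusions and Future Research

### 7.1. Comparison With Other Learners

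The tree learners of Sakakibara (1990) and of Drewes and Högberg (2007) are measured against deterministic automata. Multiplicity automata can be more succinct and are learnable for strings (Beimel et al., 2000) and for trees (Habrard and Oncina, 2006; Marušić and Worrell, 2015).

An $n$-covered table has deterministic communication complexity $O(\log^2n)$ (Aho et al., 1983), and hence rank $n^{O(\log n)}$. The multiplicity learners therefore give bounds that are quasi-polynomial in the two-sided size. We know of no better published bound. Proposition 2 shows that this route cannot give a polynomial one.

The closest earlier theorem is that of Bshouty (1995), who learns Boolean functions exactly in time polynomial in their DNF and CNF sizes together. A DNF is a small NFA on words of fixed length. Theorem 11 thus contains the PAC versions of both his theorem and Angluin's.

Lemma 4 also has precedents. Feder et al. (2003) use the fact that two partitions of a graph into a sparse and a dense part must nearly coincide. Feige and Kilian (2001) use semidefinite programming to recover independent sets in semirandom graphs. We need only the division into two parts, and not the individual cliques and independent sets, which is why no randomness of the graph is required.

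### 7.2. Comments on Residual Automata and Distributional Learning

BFK point out that the bounds for the residual learner of Bollig et al. (2009) refer to the minimal DFA. Under our assumption, Theorem 15 shows that no learner has running time polynomial in the canonical residual automaton. Its second promise goes beyond the hardness results of Kearns and Valiant (1994) and Angluin and Kharitonov (1995). The former concern learning without queries, and the latter impose no such promise. Work on incomplete teachers, such as Leucker and Neider (2012), assumes that unspecified answers are marked. Remark 16 shows why this matters.

Theorems 11 and 14 address the extensions proposed by BFK, with two-sided size as the measure and PAC learning with queries as the model. Polynomial inference is possible for trees, whose structure is visible. Under our assumption it is impossible for pairs of strings, and for context-free languages already in the linear case.

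### 7.3. Alternative Learning Scenarios and Objects

We have not obtained exact identification in polynomial time from membership and equivalence queries, even for strings. Lemma 5 needs the test cell to be distributed like the cells of the probe, and a counterexample chosen by the teacher need not be.

The case of ω-languages also remains open here. A run on $uv^\omega$ may cross different copies of a cut in $v$ in different states, so the proof of Lemma 3 does not apply.

## References

A. V. Aho, J. D. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50, 1995.

B. S. Baker and R. V. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8, 1974.

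D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

J. Björklund, H. Fernau, and A. Kasprzik. Polynomial inference of universal automata from membership and equivalence queries. Manuscript; theorem numbers refer to this version.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *IJCAI*, 2009.

N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123, 1995.

A. Clark. Learning context-free grammars with the syntactic concept lattice. In *ICGI*, 2010.

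F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. *Fundamenta Informaticae*, 51, 2002.

F. Drewes and J. Högberg. Query learning of regular tree languages: How to avoid dead states. *Theory of Computing Systems*, 40, 2007.

P. Ďuriš, J. Hromkovič, J. D. P. Rolim, and G. Schnitger. Las Vegas versus determinism for one-way communication complexity, finite automata, and polynomial-time computations. In *STACS*, 1997.

T. Feder, P. Hell, S. Klein, and R. Motwani. List partitions. *SIAM Journal on Discrete Mathematics*, 16, 2003.

U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences*, 63, 2001.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

S. Garg, C. Gentry, S. Halevi, M. Raykova, A. Sahai, and B. Waters. Candidate indistinguishability obfuscation and functional encryption for all circuits. In *FOCS*, 2013.

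M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, 2006.

M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

M. Leucker and D. Neider. Learning minimal deterministic automata from inexperienced teachers. In *ISoLA*, 2012.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51, 2004.

L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41, 1990.

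Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76, 1990.

L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.
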